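# McCormick relaxations for stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex and concave relaxations of the parametric solutions of ordinary differential equations can be computed by solving an auxiliary system of differential equations. This article determines when the same is possible, path by path, for Itô equations. For analytic, globally Lipschitz coefficients, with the initial state as parameter, locally Lipschitz auxiliary equations of fixed dimension can give almost surely valid relaxations with second-order convergence if and only if the diffusion fields generate a finite-dimensional Lie algebra. For one linear equation with a single parameter, they give no finite relaxations at all. The obstruction is then avoided by reorganizing the Euler–Maruyama scheme on a binary tree. For sufficiently smooth factorable coefficients, a non-exploding solution and sufficiently small parameter intervals, the resulting generalized McCormick relaxations converge to relaxations of the exact solution. They are partition monotonic and second-order convergent, uniformly in the step size. The number of operations is linear in the number of steps, where operations include one-dimensional integrals unless the coefficients are polynomial. Under a global boundedness assumption, the intervals may have any size and the second-order prefactor has finite moments of all orders.

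**Keywords** Convex relaxations · Global optimization · Stochastic differential equations · Rough paths

**Mathematics Subject Classification** 90C26 · 60H10 · 65C30

## 1 Introduction

Spatial branch-and-bound methods for dynamic optimization require convex and concave relaxations of the states as functions of the decision variables. For ordinary differential equations (ODEs), Scott, Stuber and Barton [23] showed how to construct them automatically. They generalized McCormick's rules [17] to accept bounds and relaxations as arguments. Applying these rules to the right-hand side gives an auxiliary ODE whose solutions are the desired relaxations. Tighter auxiliary systems [22,26] and second-order convergence results [21] followed. The theory also covers expected values with respect to finitely many random variables [24,25].

Many models, however, contain noise that acts continuously in time, with a strength depending on the state or the decisions. These are stochastic differential equations (SDEs). The ODE theory does not apply to them, because it rests on the fact that integration preserves inequalities and convexity, and Itô integration preserves neither.

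Nor is it enough to discretize and relax the resulting algorithm step by step, as in [18]. Consider

$$dx_1=x_2\,dW,\qquad dx_2=x_1\,dW,\qquad \mathbf x(0)=(p^2,0),$$

with $p$ in an interval of width $w$. Each Euler step multiplies the sum of the two relaxation gaps by exactly $1+|\Delta W|$. After $N$ steps on $[0,1]$, this sum at the midpoint of the interval is

$$\frac{w^2}{4}\prod_{k=1}^N(1+|\Delta_kW|)=w^2\exp\Big(\big(\sqrt{2/\pi}+o(1)\big)\sqrt N\Big) \tag{1}$$

in probability. Refining the simulation therefore destroys the relaxations.

This article proves two main results. The first (Sect. 3) concerns every finite-dimensional auxiliary SDE with locally Lipschitz coefficients, whether its variables describe intervals, ellipsoids, Taylor coefficients or relaxation values. For analytic, globally Lipschitz equations parameterized by their initial state, such systems can attain second-order convergence precisely when the diffusion fields generate a finite-dimensional Lie algebra (Theorem 1). This condition fails even for simple scalar equations.

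The second result (Sects. 4 and 5) is that McCormick's rules themselves remain adequate. The Euler–Maruyama iterates can be computed in a different order, in which noise increments cancel before they multiply any relaxation. For smooth factorable coefficients and small parameter intervals, the exponential factor in (1) is then replaced by a random constant independent of $N$, and the relaxations converge as $N\to\infty$ (Theorem 2). No condition on the Lie algebra is needed, and state bounds are produced along the way. Under a global boundedness assumption, this gives a branch-and-bound method for expected-value problems whose expected node count is bounded independently of the step size and the sample size (Corollary 1). Section 6 contains examples.

## 2 Preliminaries

Let $D\subset\mathbb R^n$ be a product of open, possibly unbounded intervals, and let $P\subset\mathbb R^{n_p}$ be a compact interval. The width $w(P)$ is the length of its longest edge. Let $(W^1,\dots,W^m)$ be a standard Brownian motion and put $W^0_t=t$. The equation of interest is the Itô SDE

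$$d\mathbf x(t,\mathbf p)=\sum_{i=0}^m\mathbf f_i(\mathbf x(t,\mathbf p))\,dW^i_t,\qquad \mathbf x(0,\mathbf p)=\mathbf x_0(\mathbf p). \tag{2}$$

Parameters appearing in the coefficients are included among the states, with the constant $0$ as their coefficients. Unless stated otherwise, $|\cdot|$ is the maximum norm.

**Assumption 1** The $\mathbf f_i$ are locally Lipschitz on $D$, and (2) has a $D$-valued solution that is almost surely continuous on $[0,1]\times P$.

The Euler–Maruyama iterates with $N=2^J$ equal steps are denoted by $\mathbf x^J(t,\mathbf p)$. They are held constant between grid times.

**Definition 1** (Objects) An *object* is a quadruple $\mathcal X=(x^L,x^U,x^c,x^C)$ with $x^L\le x^c\le x^C\le x^U$. The set of objects is $\mathbb M$, and a real number $x$ is identified with $(x,x,x,x)$. Put

$$|\mathcal X|=\max(|x^L|,|x^U|),\qquad w(\mathcal X)=x^U-x^L,\qquad \operatorname{gap}(\mathcal X)=x^C-x^c,$$

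and let $\operatorname{dist}$ be the maximum-norm distance in $\mathbb R^4$. For arrays of objects, these quantities are maximized over the entries. Finally, put $e(\mathcal X)=\operatorname{gap}(\mathcal X)+w(\mathcal X)^2$.

One object is *included* in another if both $[x^L,x^U]$ and $[x^c,x^C]$ are included in their counterparts. A family $\mathcal X(\mathbf p)$ *relaxes* a function $x$ on $P$ if $x^L,x^U$ are constant, $x^c$ is convex, $x^C$ is concave and $x^c\le x\le x^C$ on $P$.

The generalized McCormick operations of [23] are used in the following form.

(a) Sums and nonnegative multiples are taken entrywise. A negative multiple also exchanges $L$ with $U$ and $c$ with $C$.

(b) The product $\mathcal Z=\mathcal X\mathcal Y$ has the bounds of the interval product, and

$$\begin{aligned}
z^c&=\max\{z^L,\ (y^L\mathcal X+x^L\mathcal Y)^c-x^Ly^L,\ (y^U\mathcal X+x^U\mathcal Y)^c-x^Uy^U\},\\
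z^C&=\min\{z^U,\ (y^L\mathcal X+x^U\mathcal Y)^C-x^Uy^L,\ (y^U\mathcal X+x^L\mathcal Y)^C-x^Ly^U\}.
\end{aligned}$$

(c) For a univariate function $u$, the bounds of $u(\mathcal X)$ are the exact range of $u$ on $[x^L,x^U]$. Its $c$ entry is the minimum over $[x^c,x^C]$ of the convex envelope of $u$ on $[x^L,x^U]$. Its $C$ entry is the corresponding maximum of the concave envelope.

A *factorable* function is a finite composition of sums, products and univariate functions. Executing it with (a)–(c) gives its *McCormick map*.

**Proposition 1** *Operations (a)–(c) agree with the ordinary operations on real numbers and preserve inclusion. If their arguments relax given functions on $P$, then their result relaxes the corresponding sum, multiple, product or composition.*

*Proof* See [23], Proposition 3, Lemma 5 and Theorems 4 and 5. □

The same three properties clearly hold for entrywise integration of a continuous family of objects with a nonnegative weight.

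## 3 Relaxations described by auxiliary SDEs

Lie algebras are known to govern exact finite-dimensional representations, both of SDE solutions [7,13,15,28] and of nonlinear filters [10]. Relaxations need only satisfy inequalities, and their auxiliary equations are typically nonsmooth, so brackets of the auxiliary coefficients are unavailable. The argument below uses the Borsuk–Ulam theorem instead.

**Definition 2** (Auxiliary SDE) An *auxiliary SDE of dimension $n_y$* for (2) on $P$ consists of solutions on $[0,1]$ of

$$d\mathbf y(t,\mathbf p)=\sum_{i=0}^m\mathbf g_i(t,\mathbf p,\mathbf y(t,\mathbf p))\,dW^i_t,\qquad \mathbf y(0,\mathbf p)=\mathbf y_0(\mathbf p)\in\mathbb R^{n_y},$$

and outputs $\mathbf c(t,\mathbf p)=\hat{\mathbf c}(t,\mathbf p,\mathbf y(t,\mathbf p))$ and $\mathbf C(t,\mathbf p)=\hat{\mathbf C}(t,\mathbf p,\mathbf y(t,\mathbf p))$, such that:

1. For each $\mathbf p$, the functions $\mathbf g_i,\hat{\mathbf c},\hat{\mathbf C}$ are continuous in $(t,\mathbf y)$, and the $\mathbf g_i$ are locally Lipschitz in $\mathbf y$, uniformly in $t$.
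2. Almost surely, for every $t$, $\mathbf c(t,\cdot)$ is convex, $\mathbf C(t,\cdot)$ is concave and $\mathbf c(t,\cdot)\le\mathbf x(t,\cdot)\le\mathbf C(t,\cdot)$ on $P$.

The $\mathbf g_i$ may depend on $P$ and on (2) in any way. Constant state bounds are the special case in which the outputs do not depend on $\mathbf p$.

### 3.1 Motions that an auxiliary SDE cannot detect

The first lemma is an elementary part of the support theorem of Stroock and Varadhan [27]. A proof is included because the coefficients are only Lipschitz.

**Lemma 1** *Let $\boldsymbol\xi$ solve $d\boldsymbol\xi=\sum_{i=0}^m\mathbf v_i(t,\boldsymbol\xi)\,dW^i$ on $[0,1]$ in an open set, with coefficients as in Condition 1 above. Suppose that a closed set $S$ almost surely contains $(s,\boldsymbol\xi_s)$ for all $s$. Fix $t<1$ and a point $\boldsymbol\xi^*$ in the support of the law of $\boldsymbol\xi_t$. If $u_1,\dots,u_m$ are piecewise constant and*

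$$\dot{\boldsymbol\eta}(\sigma)=\sum_{i=1}^mu_i(\sigma)\mathbf v_i(t,\boldsymbol\eta(\sigma)),\qquad\boldsymbol\eta(0)=\boldsymbol\xi^*, \tag{3}$$

*has a solution on $[0,1]$, then $(t,\boldsymbol\eta(1))\in S$.*

*Proof* Otherwise there are $\tau_0>0$ and an open neighborhood $U$ of $\boldsymbol\eta(1)$ such that $[t,t+\tau_0]\times U$ misses $S$. Choose a compact neighborhood $B$ of $\boldsymbol\xi^*$ from which all solutions of (3) exist and end in $U$.

For $\tau\le\tau_0$, Girsanov's theorem gives an equivalent measure $\mathbb Q_\tau$, unchanged up to time $t$, under which

$$\tilde W^i_\sigma=\tau^{-1/2}\Big(W^i_{t+\tau\sigma}-W^i_t-\int_0^\sigma u_i\Big),\qquad i\ge1,$$

is a Brownian motion. The process $\boldsymbol\zeta_\sigma=\boldsymbol\xi_{t+\tau\sigma}$ satisfies

$$d\boldsymbol\zeta=\sum_{i\ge1}u_i\mathbf v_i\,d\sigma+\tau\mathbf v_0\,d\sigma+\sqrt\tau\sum_{i\ge1}\mathbf v_i\,d\tilde W^i,$$

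with the coefficients evaluated at $(t+\tau\sigma,\boldsymbol\zeta)$.

On the event $\boldsymbol\xi_t\in B$, stop $\boldsymbol\zeta$ when it leaves a compact neighborhood of the solutions of (3) from $B$. The stopped martingale term has second moment $O(\tau)$. By the inequalities of Doob and Gronwall, the uniform distance between $\boldsymbol\zeta$ and the solution of (3) from $\boldsymbol\xi_t$ tends to zero in $\mathbb Q_\tau$-probability. The event $\boldsymbol\xi_t\in B$ has a fixed positive probability. Hence $\mathbb Q_\tau(\boldsymbol\xi_{t+\tau}\in U)>0$ for small $\tau$, a contradiction. □

For smooth coefficients, let $\mathfrak g$ be the real Lie algebra generated by the diffusion fields $\mathbf f_1,\dots,\mathbf f_m$. The flow of a field $Z$ is denoted by $e^{sZ}$.

**Lemma 2** *Let the $\mathbf f_i$ be $C^\infty$, let Assumption 1 hold, and fix $\bar{\mathbf p}\in P$ and an auxiliary SDE of dimension $n_y$. Almost surely, for every $t\in[0,1]$, every subspace $E\subset\mathfrak g$ of dimension $n_y+1$ contains a field $Z\ne0$ such that*

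$$\mathbf c(t,\bar{\mathbf p})\le\sum_k\lambda_k\,e^{sZ}(\mathbf x(t,\mathbf p_k))\le\mathbf C(t,\bar{\mathbf p}). \tag{4}$$

*Here $\bar{\mathbf p}=\sum_k\lambda_k\mathbf p_k$ is any finite convex combination of points of $P$, and $s\ge0$ is any time up to which these flows exist.*

*Proof* Write $\mathbf y_t=\mathbf y(t,\bar{\mathbf p})$. Almost surely, for each rational $t<1$, the pair $(\mathbf y_t,\mathbf x(t,\cdot))$ lies in the support of its law in the separable space $\mathbb R^{n_y}\times C(P,\mathbb R^n)$. Fix such an outcome and such a $t$.

A *word* $\pi$ is a finite list of pairs $(i,\tau)$ with $1\le i\le m$ and $\tau\in\mathbb R$. Let $\Phi_\pi$ be the corresponding composition of the flows $e^{\tau\mathbf f_i}$. Let $\Psi_\pi$ be the same composition for the fields $\mathbf g_i(t,\bar{\mathbf p},\cdot)$.

By Jensen's inequality, (4) with $s=0$ holds almost surely at all times. This is a closed condition on time and the joint process $(\mathbf y_t,\mathbf x(t,\mathbf p_1),\mathbf x(t,\mathbf p_2),\dots)$. Lemma 1 therefore shows that, whenever the flows exist,

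$$\Psi_\pi(\mathbf y_t)=\mathbf y_t\quad\Longrightarrow\quad\mathbf c(t,\bar{\mathbf p})\le\sum_k\lambda_k\Phi_\pi(\mathbf x(t,\mathbf p_k))\le\mathbf C(t,\bar{\mathbf p}). \tag{5}$$

For an iterated bracket $Y$ of length $r$, a nested commutator of flows with times $\pm|s|^{1/r}$ equals $\mathrm{id}+sY+o(s)$, locally uniformly [19, Chap. 2]. Express a basis of $E$ by such brackets and concatenate their words. For $Z\in E$, this gives a word $\pi(Z)$ with a fixed index sequence, whose times are continuous in $Z$ and vanish at $Z=0$, and for which

$$\Phi_{\pi(Z)}=\mathrm{id}+Z+o(|Z|).$$

Here $|Z|$ is a fixed Euclidean norm on $E$.

For small $\delta$, the map $Z\mapsto\Psi_{\pi(Z)}(\mathbf y_t)$ is defined and continuous on the sphere $|Z|=\delta$, which has dimension $n_y$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm Z_\delta$. Thus $\pi(Z_\delta)$ followed by the inverse of $\pi(-Z_\delta)$ fixes $\mathbf y_t$ exactly, while it acts on the state as $\mathrm{id}+2Z_\delta+o(\delta)$.

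Choose a sequence $\delta\to0$ along which $Z_\delta/\delta$ converges to a unit vector $Z$. Repeating the last word $\lfloor s/(2\delta)\rfloor$ times still fixes $\mathbf y_t$. On the state, this repetition is a consistent one-step method for $Z$, so it converges to $e^{sZ}$. Now (5) gives (4).

For arbitrary $t$, take rational times $t_j\to t$ with $t_j<1$ and a convergent subsequence of the corresponding unit fields. Then (4) passes to the limit by continuity. □

### 3.2 A criterion for second-order convergence

**Theorem 1** *Let $\mathbf f_0,\dots,\mathbf f_m$ be real analytic and globally Lipschitz on $D=\mathbb R^n$. Let $\mathbf x_0(\mathbf p)=\mathbf p$, and let $P\subset\mathbb R^n$ have nonempty interior.*

*(i) If $\dim\mathfrak g<\infty$, there are an integer $n_y$ and an almost surely finite $\Gamma$ such that every subinterval $P^\ell\subset P$ has an auxiliary SDE of dimension $n_y$ with $|\mathbf C^\ell-\mathbf c^\ell|\le\Gamma w(P^\ell)^2$ on $[0,1]\times P^\ell$.*

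*(ii) Suppose that $\dim\mathfrak g>n_y+n(n+1)$. Let $P^\ell\subset P$ be cubes with a common center $\bar{\mathbf p}$ and positive widths $w_\ell\to0$, each with an auxiliary SDE of dimension $n_y$. Then almost surely, for every $t\in[0,1]$,*

$$\liminf_{\ell\to\infty}\frac{|\mathbf C^\ell(t,\bar{\mathbf p})-\mathbf c^\ell(t,\bar{\mathbf p})|}{w_\ell}>0. \tag{6}$$

*Consequently, auxiliary SDEs of fixed dimension can attain second-order convergence if and only if $\dim\mathfrak g<\infty$.*

*Proof* Under these hypotheses Assumption 1 holds, and almost surely every $\mathbf x(t,\cdot)$ is smooth with invertible Jacobian [14].

(i) This part combines the decomposition of [7,13,28] with the $\alpha$BB construction [1]. Euclidean norms are used. A finite-dimensional Lie algebra generated by complete vector fields integrates to a smooth action of a connected Lie group $G$ [20]. The flow $\psi_t$ of the Stratonovich equation $d\mathbf x=\sum_{i\ge1}\mathbf f_i\circ dW^i$ solves a right-invariant SDE on $G$, which does not explode. By the chain rule, $\mathbf x(t,\mathbf p)=\psi_t(\mathbf z(t,\mathbf p))$, where $\mathbf z(0,\mathbf p)=\mathbf p$ and

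$$\dot{\mathbf z}=\mathbf F(\psi_t,\mathbf z),\qquad\mathbf F(\psi,\mathbf z)=D\psi(\mathbf z)^{-1}\Big(\mathbf f_0-\tfrac12\sum_{i\ge1}D\mathbf f_i\,\mathbf f_i\Big)(\psi(\mathbf z)).$$

By Chow's theorem [19], the elements of a compact subset of $G$ are compositions of flows of the $\pm\mathbf f_i$ with bounded total time. They and their inverses are therefore uniformly Lipschitz. Hence $|\mathbf F(\psi,\mathbf z)|\le k_1(\psi)(1+|\mathbf z|)$ for a smooth function $k_1$. Choose a smooth $k_2(\psi,r)$ that bounds the first two derivatives of $\mathbf F(\psi,\cdot)$ and of $\psi$ on the ball of radius $r$. Solve

$$\dot r=k_1(\psi_t)(1+r),\quad r(0)=\max_P|\mathbf p|,\qquad\dot b=k_2(\psi_t,r),\quad b(0)=0.$$

Gronwall's inequality gives $|\mathbf z|\le r$, $|D_{\mathbf p}\mathbf z|\le e^b$ and $|D^2_{\mathbf p}\mathbf z|\le e^{2b}$. Thus $|D^2_{\mathbf p}\mathbf x|\le2k_2e^{2b}$, and

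$$x_j(t,\mathbf p)\mp k_2e^{2b}\sum_i(p_i-p_i^{L,\ell})(p_i^{U,\ell}-p_i)$$

are convex and concave relaxations with a second-order gap. Embed $G$ as a closed submanifold of a Euclidean space, extend the coefficients smoothly and convert to Itô form. Then $\mathbf y=(\mathbf x,\psi,r,b)$ satisfies Definition 2.

(ii) Fix an outcome for which Lemma 2 holds on every $P^\ell$, and suppose that (6) fails at some $t$. Pass to a subsequence along which the ratio tends to zero. Put $\bar{\mathbf x}=\mathbf x(t,\bar{\mathbf p})$ and $\mathbf M=D_{\mathbf p}\mathbf x(t,\bar{\mathbf p})$.

The conditions $Z(\bar{\mathbf x})=0$ and $DZ(\bar{\mathbf x})=0$ are $n(n+1)$ linear equations, so they hold on a subspace $E\subset\mathfrak g$ of dimension $n_y+1$. Let $Z_\ell\in E$ be a unit field supplied by Lemma 2 on $P^\ell$.

By analyticity and finite dimensionality, there is an order $\mu$ such that each field in $E$ is determined by its Taylor polynomial of degree $\mu$ at $\bar{\mathbf x}$. The corresponding Taylor polynomial of $\boldsymbol\xi\mapsto Z_\ell(\bar{\mathbf x}+w_\ell\boldsymbol\xi)$ therefore has norm $\nu_\ell\ge\text{const}\cdot w_\ell^\mu$. Its remainder is $O(w_\ell^{\mu+1})$ on compact sets. Along a subsequence, the fields

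$$Y_\ell(\boldsymbol\xi)=\nu_\ell^{-1}Z_\ell(\bar{\mathbf x}+w_\ell\boldsymbol\xi)$$

thus converge locally uniformly to a polynomial field $Y\neq0$ with $Y(0)=0$ and $DY(0)=0$.

Let $|\mathbf q|\le1/2$ and $0<\tau\le1$. Apply (4), with flow time $s w_\ell/\nu_\ell$, to the points $\bar{\mathbf p}+w_\ell\mathbf q$ and $\bar{\mathbf p}-\tau w_\ell\mathbf q$ with weights $\tau/(1+\tau)$ and $1/(1+\tau)$. The point $\bar{\mathbf x}$ lies between the same two bounds. Subtracting it, dividing by $w_\ell$ and passing to the limit gives

$$\tau e^{sY}(\mathbf M\mathbf q)+e^{sY}(-\tau\mathbf M\mathbf q)=0$$

for small $s\ge0$. Differentiation at $s=0$ yields $\tau Y(\mathbf M\mathbf q)=-Y(-\tau\mathbf M\mathbf q)=O(\tau^2)$. Letting $\tau\to0$ shows that $Y$ vanishes on an open set, a contradiction. □

## 4 Dyadic McCormick relaxations

The construction in this section retains information at every time scale, so it is not subject to Theorem 1. Its analytical tools come from rough path theory [16]. They are the second-order expansion and remainder identities of Davie [6] and Gubinelli [9], estimates for compositions of approximate flows as in Bailleul [2], and the idea of counting intervals of large noise due to Cass, Litterer and Lyons [5].

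That theory has been used to certify individual simulated paths [3]. It also gives a priori derivative bounds [8], which could be inserted into $\alpha$BB relaxations once their constants were made explicit. Here no such constants enter the computation. The remainder identities are executed directly in McCormick arithmetic.

### 4.1 A factorization of the Euler–Maruyama scheme

A dyadic interval has the form $I=[k2^{-j},(k+1)2^{-j}]\subset[0,1]$. Its left and right halves are $I'$ and $I''$. At *level* $J$, only intervals with $|I|\ge2^{-J}$ are used, and those of length $2^{-J}$ are *leaves*. Fix $\alpha\in(1/3,1/2)$.

**Definition 3** (Noise data, calm intervals) For $0\le i,j\le m$, let $a^i_I$ be the increment of $W^i$ over $I$. At level $J$, put $A^{ij}_I=0$ on leaves, and otherwise

$$A^{ij}_I=A^{ij}_{I'}+A^{ij}_{I''}+a^i_{I'}a^j_{I''}. \tag{7}$$

Let $\rho^J_I=\max(|a_I|,|A_I|^{1/2})$. The interval $I$ is *calm at level $J$* if $\rho^{J'}_{I^*}\le(|I^*|/|I|)^\alpha$ for every $J'\le J$ and every dyadic $I^*\subset I$ with $|I^*|\ge2^{-J'}$.

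Dyadic subintervals of a calm interval are calm. These data depend only on the noise and can be computed in $O(N)$ operations. Put $\mathbf f_{ij}=D\mathbf f_j\,\mathbf f_i$.

**Assumption 2** The entries of $\mathbf f_i$, $D\mathbf f_i$, $D^2\mathbf f_i$, $\mathbf f_{ij}$, $D\mathbf f_{ij}$ and $\mathbf x_0$ are factorable with $C^2$ univariate functions. No domain violation occurs in their interval evaluation on compact subintervals of $D$, or on $P$ in the case of $\mathbf x_0$.

The McCormick maps of the first five arrays are called the *coefficient maps*. They are denoted by $\mathcal F_i$, $\mathcal F'_i$, $\mathcal F''_i$, $\mathcal F_{ij}$ and $\mathcal F'_{ij}$. Products of arrays below are evaluated with operations (a) and (b).

**Definition 4** (Dyadic McCormick relaxations) At level $J$, define maps $\mathcal R_I,\mathcal B_I,\mathcal H_I$ of an argument in $\mathbb M^n$ by

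$$\mathcal B_I=\sum_{i,j}A^{ij}_I\mathcal F_{ij}+\mathcal R_I,\qquad\mathcal H_I=\sum_ia^i_I\mathcal F_i+\mathcal B_I. \tag{8}$$

On leaves, $\mathcal R_I=0$. On all other intervals,

$$\mathcal R_I=\mathcal R_{I'}+\mathcal R_{I''}\circ(\mathrm{id}+\mathcal H_{I'})+\mathcal E_I, \tag{9}$$

$$\mathcal E_I=\sum_ja^j_{I''}\big(\mathcal F'_j\mathcal B_{I'}+\mathcal Q_j[\mathcal H_{I'},\mathcal H_{I'}]\big)+\sum_{i,j}A^{ij}_{I''}\,\mathcal S_{ij}\mathcal H_{I'}, \tag{10}$$

where

$$\mathcal Q_j=\int_0^1(1-\theta)\,\mathcal F''_j\circ(\mathrm{id}+\theta\mathcal H_{I'})\,d\theta,\qquad\mathcal S_{ij}=\int_0^1\mathcal F'_{ij}\circ(\mathrm{id}+\theta\mathcal H_{I'})\,d\theta.$$

Given $\mathcal X_0\in\mathbb M^n$ and a grid time $t$, compute $\mathcal X^J(t)$ as follows.

1. Partition $[0,t]$ into the maximal dyadic subintervals that are calm or are leaves. Call these the *pieces* of $[0,t]$.
2. Starting from $\mathcal X_0$, apply $\mathrm{id}+\mathcal H_I$ for each piece $I$, from left to right.

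Between grid times, $\mathcal X^J$ is held constant.

The pieces of $[0,1]$ are called *blocks*. The pieces of $[0,t]$ consist of whole blocks, followed by at most one subinterval of each length from a single calm block. Note that $\mathcal X^J(t)$ depends only on the noise up to time $t$.

**Lemma 3** *Coefficient maps are evaluated only at convex combinations of two states $\mathcal X^J(s)$, $\mathcal X^J(s')$. If $\mathcal X_0$ is real and its Euler–Maruyama iterates lie in $D$, then Definition 4 returns these iterates.*

*Proof* Let $I$ lie in a block, with left endpoint $s$ and midpoint $s'$, and suppose that $I$ is not a leaf. The pieces of $[0,s']$ are those of $[0,s]$ together with $I'$. By induction from the block downward, the maps on $I$ and $I'$ are evaluated at $\mathcal X^J(s)$, and those on $I''$ at $\mathcal X^J(s')$. The integrands are evaluated at $(1-\theta)\mathcal X^J(s)+\theta\mathcal X^J(s')$.

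For the second assertion, let $\mathbf h_I(\mathbf x)$ be the total Euler increment over $I$ from $\mathbf x$, and define $\mathbf b_I,\mathbf r_I$ by the real version of (8). Then $\mathbf r_I=0$ on leaves. With $\mathbf x'=\mathbf x+\mathbf h_{I'}(\mathbf x)$, we have $\mathbf h_I(\mathbf x)=\mathbf h_{I'}(\mathbf x)+\mathbf h_{I''}(\mathbf x')$. By (7), the quantity $\mathbf r_I(\mathbf x)-\mathbf r_{I'}(\mathbf x)-\mathbf r_{I''}(\mathbf x')$ therefore equals

$$\sum_ja^j_{I''}\Big(\mathbf f_j(\mathbf x')-\mathbf f_j(\mathbf x)-D\mathbf f_j(\mathbf x)\sum_ia^i_{I'}\mathbf f_i(\mathbf x)\Big)+\sum_{i,j}A^{ij}_{I''}\big(\mathbf f_{ij}(\mathbf x')-\mathbf f_{ij}(\mathbf x)\big).$$

Taylor's formula with integral remainder turns this into (10). Thus $\mathbf r_I,\mathbf b_I,\mathbf h_I$ satisfy the defining recursion. □

*Remark 1* Evaluating the three maps on $I$ takes one call on each half and a fixed number of further operations. All grid states are therefore obtained with $O(N)$ operations, counting each integral as one.

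For polynomial coefficients, the integrals can be replaced by a fixed Gauss rule that is exact for the real integrands. The proofs use only this exactness and the positivity of the weights. The construction is then the standard McCormick relaxation of a factorization with $O(N)$ factors.

### 4.2 Regular maps

The following norm collects first- and second-order estimates of the kind studied in [4,21].

**Definition 5** (Regular map) For a map $\mathcal F$ from $\mathbb M^n$ to arrays of objects, let $\|\mathcal F\|$ be the least $K$ such that, for all $\mathcal X,\mathcal Y$,

$$\begin{aligned}
|\mathcal F(\mathcal X)|&\le K,&\operatorname{dist}(\mathcal F(\mathcal X),\mathcal F(\mathcal Y))&\le K\operatorname{dist}(\mathcal X,\mathcal Y),\\
w(\mathcal F(\mathcal X))&\le Kw(\mathcal X),&\operatorname{gap}(\mathcal F(\mathcal X))&\le Ke(\mathcal X).
\end{aligned} \tag{11}$$

The map is *regular* if $\|\mathcal F\|<\infty$. It is *regular on* a closed, possibly unbounded interval $X$ if (11) holds for some $K$ and all arguments whose bounds lie in $X$.

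*Clipping* to $X$ means projecting all four entries of each component onto the corresponding edge of $X$. It does not increase $\operatorname{dist}$, $w$ or $\operatorname{gap}$. A map that is regular on $X$ therefore becomes regular when its argument is clipped.

**Lemma 4** *The norm is subadditive and absolutely homogeneous, and has the following properties.*

1. *$\|\mathcal F\mathcal G\|\le6\|\mathcal F\|\|\mathcal G\|$ for scalar-valued maps.*
2. *The map $\mathrm{id}+\mathcal H$ multiplies $\operatorname{dist}$ and $w$ by at most $1+\|\mathcal H\|$, and $e$ by at most $(1+\|\mathcal H\|)^3$. Hence $\|\mathcal F\circ(\mathrm{id}+\mathcal H)\|\le(1+\|\mathcal H\|)^3\|\mathcal F\|$.*
3. *Under Assumption 2, the coefficient maps are regular on every compact subinterval of $D$, and the McCormick map of $\mathbf x_0$ is regular on $P$.*

*Proof* Subadditivity and homogeneity follow from (a).

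For 1, each entry of $\mathcal X\mathcal Y$ is obtained by maxima and minima from signed sums of at most three products of entries. This gives the distance bound with constant 6. Interval arithmetic gives $|\mathcal X\mathcal Y|\le|\mathcal X||\mathcal Y|$ and $w(\mathcal X\mathcal Y)\le|\mathcal X|w(\mathcal Y)+|\mathcal Y|w(\mathcal X)$. Subtracting the second expression for $z^c$ in (b) from the second expression for $z^C$ gives

$$\operatorname{gap}(\mathcal X\mathcal Y)\le2|\mathcal Y|\operatorname{gap}(\mathcal X)+2|\mathcal X|\operatorname{gap}(\mathcal Y)+w(\mathcal X)w(\mathcal Y).$$

For 2, put $h=\|\mathcal H\|$. The bounds for $\operatorname{dist}$ and $w$ are immediate, and

$$e(\mathcal X+\mathcal H(\mathcal X))\le\operatorname{gap}(\mathcal X)+he(\mathcal X)+(1+h)^2w(\mathcal X)^2\le(1+h)^3e(\mathcal X).$$

For 3, use induction on the factors. Only operation (c) remains to be considered. Let $|u'|\le L_1$ and $|u''|\le L_2$ on the relevant interval. Both envelopes differ from $u$ by at most $L_2w(\mathcal X)^2/8$, so

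$$w(u(\mathcal X))\le L_1w(\mathcal X),\qquad\operatorname{gap}(u(\mathcal X))\le L_1\operatorname{gap}(\mathcal X)+L_2w(\mathcal X)^2/4.$$

The $c$ entry is the minimum of $\mathbb E\,u(\xi)$ over random variables $\xi\in[x^L,x^U]$ with mean in $[x^c,x^C]$. Suppose that $\operatorname{dist}(\mathcal X,\mathcal Y)=d$. Project such a $\xi$ onto $[y^L,y^U]$, and then contract it toward an endpoint until its mean lies in $[y^c,y^C]$. These steps move it by at most $d$ and $2d$ in mean absolute value. The $c$ entry is thus $3L_1$-Lipschitz. The same holds for the $C$ entry, and the bounds are $L_1$-Lipschitz. □

### 4.3 Estimates independent of the step size

In this subsection, the five coefficient maps may be *any* maps of norm at most $K$. No relation among them is used. The letter $\kappa$, with or without a subscript, denotes positive constants depending only on $K,n,m,\alpha$. Within a given calm interval $I_0$, put $\delta_I=(|I|/|I_0|)^\alpha$.

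**Lemma 5** *If $I_0$ is calm at level $J$, then for every $I\subset I_0$ used at that level,*

$$\|\mathcal R_I\|\le\kappa\delta_I^3,\qquad\|\mathcal B_I\|\le\kappa\delta_I^2,\qquad\|\mathcal H_I\|\le\kappa\delta_I.$$

*Proof* Let $\lambda_k$ be the maximum of $\|\mathcal R_I\|/\delta_I^3$ over $|I|=2^{-k}|I_0|$. It vanishes at the leaves. For an interval $I$ at a smaller depth $k$, put

$$\delta=2^{-\alpha(k+1)},\qquad\beta=\kappa_1+\lambda_{k+1}\delta,\qquad\kappa_1=1+2(m+1)^2K.$$

Calmness and (8) give $\|\mathcal B_{I'}\|\le\beta\delta^2$ and $\|\mathcal H_{I'}\|\le\beta\delta$. Lemma 4 applied to (10) then gives $\|\mathcal E_I\|\le\kappa_2(1+\beta\delta)^3\beta^2\delta^3$. By (9),

$$\lambda_k\le\vartheta(1+\beta\delta)^3(\lambda_{k+1}+\kappa_2\beta^2),\qquad\vartheta=2^{1-3\alpha}<1. \tag{12}$$

Choose $\vartheta'\in(\vartheta,1)$, and then $\Lambda$ with $\vartheta'(\Lambda+\kappa_2(\kappa_1+1)^2)\le\Lambda$. Finally choose $k_0$ so that

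$$\Lambda2^{-\alpha k_0}\le1,\qquad\vartheta\big(1+(\kappa_1+1)2^{-\alpha k_0}\big)^3\le\vartheta'.$$

For $k\ge k_0$, (12) shows that $\lambda_{k+1}\le\Lambda$ implies $\lambda_k\le\Lambda$. At most $k_0$ further applications of (12) bound the remaining $\lambda_k$ by a constant. The other two estimates follow from (8). □

For $|I|\ge2^{-J}$, let $\epsilon^J_I$ be the maximum norm of the change in $A_I$ from level $J$ to level $J+1$. Let $\Delta^J_I$ be the supremum, over all arguments, of the distance between the two versions of $\mathcal H_I$.

**Lemma 6** *If $I_0$ is calm at level $J+1$, $I\subset I_0$ and $|I|\ge2^{-J}$, then*

$$\Delta^J_I\le\kappa\Big(\epsilon^J_I+\sum_{I^*\subset I,\ |I^*|\ge2^{-J}}\delta_{I^*}\epsilon^J_{I^*}+\sum_{I^*\subset I,\ |I^*|=2^{-J}}\delta_{I^*}^3\Big).$$

*Proof* Let $d_I$ be the corresponding supremum for $\mathcal R_I$. By (8), both $\mathcal B_I$ and $\mathcal H_I$ change by at most $d_I+\kappa\epsilon^J_I$. On leaves of level $J$, Lemma 5 gives $d_I\le\kappa\delta_I^3$.

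On any other interval, change the factors in (10) one at a time. All of them are bounded, by Lemma 5. A change in $A_{I''}$ is multiplied by $|\mathcal H_{I'}|\le\kappa\delta_I$, and every other change is multiplied by $a_{I''}$ or $A_{I''}$. Thus $\mathcal E_I$ changes by at most $\kappa\delta_I(d_{I'}+\epsilon^J_{I'}+\epsilon^J_{I''})$. The middle term of (9) changes by at most $d_{I''}+\kappa\delta_I^3(d_{I'}+\epsilon^J_{I'})$. Hence

$$d_I\le(1+\kappa\delta_I)(d_{I'}+d_{I''})+\kappa\delta_I(\epsilon^J_{I'}+\epsilon^J_{I''}).$$

Iterate this inequality. The product of the factors $1+\kappa\delta_I$ along any branch is bounded by a constant, which proves the claim. □

Call a dyadic interval *exceptional* if it fails to be calm at some level, and put

$$\Xi=\sum_{I\text{ exceptional}}(1+|a_I|).$$

**Lemma 7** *$\mathbb E\,e^{\lambda\Xi}<\infty$ for every $\lambda$. Moreover, for each $\eta>0$, almost surely $\epsilon^J_I\le|I|^{1/2}2^{-J(1/2-\eta)}$ for all large $J$ and all $|I|\ge2^{-J}$.*

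*Proof* By (7), the change in $A^{ij}_I$ is $\sum_La^i_{L'}a^j_{L''}$, summed over the level-$J$ leaves $L\subset I$. For $(i,j)\ne(0,0)$, the terms are independent and centered, with variance at most $2^{-2J}$. For $(i,j)=(0,0)$, the sum is $|I|2^{-J}/4$. In either case its $L^2$ norm is at most $|I|^{1/2}2^{-J/2}$.

Gaussian polynomials of degree at most two satisfy $\|\cdot\|_{L^q}\le(q-1)\|\cdot\|_{L^2}$ for $q\ge2$ [11, Theorem 5.10]. Therefore

$$\|\epsilon^J_I\|_{L^q}\le\kappa q|I|^{1/2}2^{-J/2}. \tag{13}$$

Markov's inequality with large $q$ and the Borel–Cantelli lemma give the second assertion.

Let $\bar\rho_I=\sup_J\rho^J_I$. Summing (13) over the levels with $2^{-J}\le|I|$ gives $\|\bar\rho_I^2\|_{L^q}\le\kappa q|I|$. Hence $\mathbb P(\bar\rho_I>z)\le2\exp(-cz^2/|I|)$ for a constant $c>0$. For $|I|=2^{-j}$, a union bound over subintervals gives

$$\mathbb P(I\text{ exceptional})\le\sum_{k\ge0}2^{k+1}\exp\big(-c2^j2^{k(1-2\alpha)}\big)\le\kappa\exp(-c2^j).$$

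Let $\Xi_j$ be the contribution to $\Xi$ of the intervals of length $2^{-j}$. For $\lambda\ge1$, put $\lambda_j=\lambda(j+1)(j+2)$. The $2^j$ terms of $\Xi_j$ are independent, so the Cauchy–Schwarz inequality gives

$$\mathbb E\,e^{\lambda_j\Xi_j}\le\big(1+\kappa\exp(\kappa\lambda_j^2-c2^{j-1})\big)^{2^j}.$$

This is bounded in $j$. Since $\sum_{j\ge0}\lambda/\lambda_j=1$, convexity gives $e^{\lambda\Xi}\le\sum_j(\lambda/\lambda_j)e^{\lambda_j\Xi_j}$. Taking expectations completes the proof. □

**Proposition 2** *Let $\Gamma_0=\exp(\kappa(1+\Xi))$, with $\kappa$ sufficiently large. Almost surely:*

1. *For all $J$ and $t$, the map $\mathcal X_0\mapsto\mathcal X^J(t)$ is $\Gamma_0$-Lipschitz, and $e(\mathcal X^J(t))\le\Gamma_0e(\mathcal X_0)$.*
2. *$\mathcal X^J(t)$ converges at the rate $O(2^{-(3\alpha-1)J})$, uniformly in $t$ and $\mathcal X_0$, with a random constant.*

*Proof* Every proper ancestor of a block is exceptional, so there are at most $1+\Xi$ blocks. A calm block has $\|\mathcal H_I\|\le\kappa$ by Lemma 5. Any other block is an exceptional leaf, with $\|\mathcal H_I\|\le\kappa|a_I|$. The pieces inside the last block contribute at most $\kappa\sum_k2^{-\alpha k}$. Thus the sum of $\|\mathcal H_I\|$ over the pieces of $[0,t]$ is at most $\kappa(1+\Xi)$. Lemma 4 now gives 1, and the same bounds hold for every partial composition.

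There are finitely many exceptional intervals. For all large $J$, the blocks are therefore the maximal non-exceptional intervals. They do not depend on $J$ and are calm at every level. Within them, $\delta_I=O(|I|^\alpha)$.

The pieces used for a given $t$ at levels $J$ and $J+1$ then coincide, except possibly for one additional leaf, whose effect is $O(2^{-\alpha J})$. The remaining difference is at most $\Gamma_0\sum_I\Delta^J_I$, summed over the common pieces. These pieces are disjoint, and $\sum_I|I|^{1/2}$ is bounded uniformly in $t$ and $J$. By Lemmas 6 and 7 with $\eta=1-2\alpha$, the difference is

$$O\Big(2^{-J(1/2-\eta)}\sum_{j=0}^J2^{j(1/2-\alpha)}+2^{J(1-3\alpha)}\Big)=O\big(2^{-(3\alpha-1)J}\big).$$

Since $0<3\alpha-1<\alpha$, summation over $J$ proves 2. □

## 5 Relaxations of the solutions of SDEs

For a subinterval $P^\ell=[\mathbf p^{L,\ell},\mathbf p^{U,\ell}]\subset P$ and $\mathbf p\in P^\ell$, let $\mathcal X_0$ be the McCormick map of $\mathbf x_0$ evaluated at $(\mathbf p^{L,\ell},\mathbf p^{U,\ell},\mathbf p,\mathbf p)$. Denote the result of Definition 4 by $\mathcal X^{J,\ell}(t,\mathbf p)$.

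The next assumption is needed only where it is stated.

**Assumption 3** $D=\mathbb R^n$, and the coefficient maps are regular on $X=\mathbb R^n$. If the first $n_p$ states are copies of $\mathbf p$, regularity on $X=P\times\mathbb R^{n-n_p}$ suffices.

By the proof of Lemma 4, this holds when the coefficients are polynomials in the parameters and in sines, cosines and hyperbolic tangents of affine functions of the state.

### 5.1 Validity and convergence

**Theorem 2** *Under Assumptions 1 and 2, there almost surely exist $J_0$, $w_0>0$ and $\Gamma<\infty$ such that the following hold for all $P^\ell\subset P$ with $w(P^\ell)\le w_0$ and all $t\in[0,1]$.*

1. *For $J\ge J_0$, $\mathcal X^{J,\ell}(t,\cdot)$ is well defined and relaxes $\mathbf x^J(t,\cdot)$ on $P^\ell$.*
2. *These objects converge at the rate $O(N^{-(3\alpha-1)})$, uniformly in $t$, $P^\ell$ and $\mathbf p$. Their limit $\mathcal X^{\infty,\ell}(t,\cdot)$ relaxes the exact solution $\mathbf x(t,\cdot)$ on $P^\ell$.*
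3. *For $J_0\le J\le\infty$ and $\mathbf p\in P^\ell$,*
$$\operatorname{gap}\big(\mathcal X^{J,\ell}(t,\mathbf p)\big)+w\big(\mathcal X^{J,\ell}(t,\mathbf p)\big)^2\le\Gamma\,w(P^\ell)^2. \tag{14}$$
4. *For $J_0\le J\le\infty$, these objects are $\Gamma$-Lipschitz in $(\mathbf p^{L,\ell},\mathbf p^{U,\ell},\mathbf p)$ and decrease by inclusion when $P^\ell$ shrinks.*

*Under Assumption 3 as well, one may take $J_0=0$, omit the restriction on $w(P^\ell)$, and choose $\Gamma$ with $\mathbb E\,\Gamma^q<\infty$ for every $q\geq1$.*

In the terminology of [23], assertions 3 and 4 imply that the procedure is partition monotonic, partition convergent and degenerate perfect. Continuity in $t$ is not asserted.

*Proof* We first show that the real iterates converge uniformly. Exhaust $D$ by compact intervals $X_\nu$, each in the interior of the next. Assumption 2 implies that the $\mathbf f_i$ are $C^3$. Choose compactly supported $C^3$ fields $\mathbf f^\nu_i$ that agree with them on $X_\nu$.

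For each of the five coefficient arrays $F$ of the modified equation, the real-valued map $\mathcal X\mapsto F(\mathbf x^L)$ is regular. Apply Proposition 2 to these maps, with real initial data. By Lemma 3, the Euler iterates of the modified equation converge almost surely, uniformly on $[0,1]\times P$. For each fixed $\mathbf p$, their limit is the solution of the modified equation [12], which agrees with $\mathbf x$ until it leaves $X_\nu$.

By Assumption 1, there is almost surely a $\nu$ with $\mathbf x([0,1]\times P)\subset X_{\nu-2}$. For this $\nu$, the limit equals $\mathbf x$ on a countable dense set of parameters, and hence everywhere by continuity. For $J\ge J_0$, the modified iterates therefore lie in $X_{\nu-1}$. They coincide with $\mathbf x^J$, and $\mathbf x^J\to\mathbf x$ uniformly.

Now run Definition 4 with the true coefficient maps, clipping their arguments to $X_\nu$. These maps are regular by Lemma 4, so Proposition 2 applies. For the real initial value $\mathbf x_0(\mathbf p)$ and $J\ge J_0$, Lemma 3 shows that clipping is inactive and the result is $\mathbf x^J$. By Lemma 4, the initial object on $P^\ell$ satisfies

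$$\operatorname{dist}(\mathcal X_0,\mathbf x_0(\mathbf p))\le K_0w(P^\ell),\qquad e(\mathcal X_0)\le K_0w(P^\ell)^2,$$

for a constant $K_0$. Every state of the clipped computation is thus within $\Gamma_0K_0w(P^\ell)$ of a point of $X_{\nu-1}$. For small $w_0$, all these states have bounds in $X_\nu$. By Lemma 3, clipping is then inactive, so the clipped computation is the true one.

Assertion 1 and the inclusion property follow from Proposition 1 and Lemma 3, because the pieces depend only on the noise. Proposition 2 gives convergence, (14) and the Lipschitz property, with $\Gamma$ a constant multiple of $\Gamma_0$. Convexity, concavity and all the inequalities pass to the limit.

Under Assumption 3, clip to $X$ instead. Any parameter components have zero increments, so clipping is inactive for every $J$ and every $P^\ell$. The constant $K$ is now deterministic, and Lemma 7 shows that $\Gamma_0$ has finite moments of all orders. □

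### 5.2 Application to global optimization

Consider minimizing $V(\mathbf p)=\mathbb E\,\phi(\mathbf x(1,\mathbf p))$ over $P$. Let $\hat V$ be the average of $\phi(\mathbf x^J(1,\mathbf p))$ over $M$ independent noise paths. Applying the McCormick map of $\phi$ to each $\mathcal X^{J,\ell}(1,\mathbf p)$ and averaging gives a convex relaxation of $\hat V$ on $P^\ell$.

Consider the branch-and-bound method that minimizes this relaxation at each node and evaluates $\hat V$ at the minimizer. It bisects a longest edge unless the lower bound is at least the best value found minus $\varepsilon$.

**Corollary 1** *Let Assumptions 1–3 hold. Let $\phi$ be factorable, and let its McCormick map satisfy the bounds (11) on $X$, except possibly the bound on magnitude. There is a constant $C$, independent of $M$, $N$ and $\varepsilon\in(0,1]$, such that the expected number of nodes is at most $C\varepsilon^{-n_p/2}$, and the returned point $\hat{\mathbf p}$ satisfies*

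$$\mathbb E\,V(\hat{\mathbf p})-\min_PV\le\varepsilon+C(M^{-1/2}+N^{-1/2}).$$

*Each evaluation of a relaxation takes $O(MN)$ operations, counted as in Remark 1.*

*Proof* Let $\bar\Gamma$ be the sample mean of $\Gamma$, and let $K$ be the constant in (11) for $\phi$. By (14), the relaxation is within $K\bar\Gamma w(P^\ell)^2$ of $\hat V$. No node of width at most $\bar w=(\varepsilon/(K\bar\Gamma))^{1/2}$ is therefore branched, and there are at most $2(1+2w(P)/\bar w)^{n_p}$ nodes. Since $\|\bar\Gamma\|_{L^q}\le\|\Gamma\|_{L^q}$ for $q\ge1$, the first claim follows.

The returned point is $\varepsilon$-optimal for $\hat V$. The strong Euler error estimate [12] gives $\sup_P|\mathbb E\hat V-V|=O(N^{-1/2})$. The sampled functions have uniformly bounded second moments and are $K\Gamma$-Lipschitz in $\mathbf p$. For such a class on a compact finite-dimensional set, $\mathbb E\sup_P|\hat V-\mathbb E\hat V|=O(M^{-1/2})$ [29, Example 19.7 and Corollary 19.35]. These estimates give the second claim, and Remark 1 gives the third. □

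## 6 Example problems

First consider the scalar equation

$$dx=\sin x\,dW^1+\sin2x\,dW^2,\qquad x(0)=p.$$

The bracket of the fields $\sin x$ and $\sin kx$ is $\frac{k-1}2\sin(k+1)x-\frac{k+1}2\sin(k-1)x$. Hence $\mathfrak g$ contains $\sin kx$ for every $k\ge1$. By Theorem 1, auxiliary SDEs of fixed dimension cannot converge faster than first order. On the other hand, Assumptions 1–3 hold. The dyadic relaxations therefore converge at second order, with a prefactor that has moments of all orders.

With a parameter in the diffusion, the obstruction can be complete. Consider

$$dx_1=p\,x_2\,dW^1,\qquad dx_2=p\,x_1\,dW^2,\qquad\mathbf x(0)=(0,1). \tag{15}$$

**Proposition 3** *On a nondegenerate interval $P$, equation (15) has no auxiliary SDE of any dimension. In particular, no system as in Definition 2 furnishes finite state bounds.*

*Proof* Include $p$ among the states. Assumption 1 holds because the equation is linear in $(x_1,x_2)$ and smooth in $p$ [14]. The diffusion fields are $\mathbf f_1=px_2\partial_{x_1}$ and $\mathbf f_2=px_1\partial_{x_2}$, and

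$$\big[[\mathbf f_1,\mathbf f_2],\,p^kx_2\partial_{x_1}\big]=2p^{k+2}x_2\partial_{x_1}.$$

Suppose that an auxiliary SDE of dimension $n_y$ exists, and let $\bar p$ be the midpoint of $P$. Apply Lemma 2 at $t=0$ to the span of $p^{2k+1}x_2\partial_{x_1}$, $1\le k\le n_y+1$. It gives $Z=\varphi(p)x_2\partial_{x_1}$, where $\varphi$ is a polynomial of degree at least three.

The flow of $Z$ moves $x_1$ from $0$ to $s\varphi(p)$. Since (4) holds for all $s\ge0$, we must have $\sum_k\lambda_k\varphi(p_k)=0$ for every convex combination equal to $\bar p$. In particular, $\varphi(\bar p)=0$, and $\tau\varphi(\bar p+q)+\varphi(\bar p-\tau q)=0$ for small $q$ and $0<\tau\le1$. Dividing by $\tau$ and letting $\tau\to0$ shows that $\varphi$ is affine, a contradiction. □

The coefficients of (15) are polynomial. By Remark 1, its Euler iterates have a factorization with $O(N)$ sums and products. By Theorem 2, on sufficiently small intervals the standard McCormick relaxations of that factorization converge to second-order relaxations of the exact solution.

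## 7 Conclusion

The relaxation theory of [23] has two ingredients, the generalized McCormick rules and an auxiliary differential equation. For SDEs, the second is available only in special cases. In the analytic setting of Theorem 1, it can give second-order convergence exactly when the diffusion fields generate a finite-dimensional Lie algebra. The first ingredient extends without this restriction once the computation is arranged on a binary tree (Theorem 2), and under global bounds it supports branch-and-bound for expected values (Corollary 1).

The negative results concern almost sure validity and do not exclude auxiliary equations that fail with small probability. The moment estimates require Assumption 3, and their extension to coefficients of linear growth is left open. The constants have not been optimized, and no numerical performance is claimed.

## References

1. Androulakis, I.P., Maranas, C.D., Floudas, C.A.: αBB: a global optimization method for general constrained nonconvex problems. J. Glob. Optim. **7**, 337–363 (1995)
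2. Bailleul, I.: Flows driven by rough paths. Rev. Mat. Iberoam. **31**, 901–934 (2015)
3. Blanchet, J., Chen, X., Dong, J.: ε-strong simulation for multidimensional stochastic differential equations via rough path analysis. Ann. Appl. Probab. **27**, 275–336 (2017)
4. Bompadre, A., Mitsos, A.: Convergence rate of McCormick relaxations. J. Glob. Optim. **52**, 1–28 (2012)
5. Cass, T., Litterer, C., Lyons, T.: Integrability and tail estimates for Gaussian rough differential equations. Ann. Probab. **41**, 3026–3050 (2013)
6. Davie, A.M.: Differential equations driven by rough paths: an approach via discrete approximation. Appl. Math. Res. Express, abm009 (2008)
7. Doss, H.: Liens entre équations différentielles stochastiques et ordinaires. Ann. Inst. H. Poincaré B **13**, 99–125 (1977)
8. Friz, P.K., Victoir, N.B.: Multidimensional Stochastic Processes as Rough Paths. Cambridge University Press, Cambridge (2010)
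9. Gubinelli, M.: Controlling rough paths. J. Funct. Anal. **216**, 86–140 (2004)
10. Hazewinkel, M., Marcus, S.I., Sussmann, H.J.: Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. Syst. Control Lett. **3**, 331–340 (1983)
11. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997)
12. Kloeden, P.E., Platen, E.: Numerical Solution of Stochastic Differential Equations. Springer, Berlin (1992)
13. Kunita, H.: On the decomposition of solutions of stochastic differential equations. In: Stochastic Integrals, Lecture Notes in Mathematics 851, pp. 213–255. Springer, Berlin (1981)
14. Kunita, H.: Stochastic Flows and Stochastic Differential Equations. Cambridge University Press, Cambridge (1990)
15. Lázaro-Camí, J.-A., Ortega, J.-P.: Superposition rules and stochastic Lie–Scheffers systems. Ann. Inst. H. Poincaré Probab. Stat. **45**, 910–931 (2009)
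16. Lyons, T.J.: Differential equations driven by rough signals. Rev. Mat. Iberoam. **14**, 215–310 (1998)
17. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. **10**, 147–175 (1976)
18. Mitsos, A., Chachuat, B., Barton, P.I.: McCormick-based relaxations of algorithms. SIAM J. Optim. **20**, 573–601 (2009)
19. Montgomery, R.: A Tour of Subriemannian Geometries, Their Geodesics and Applications. AMS, Providence (2002)
20. Palais, R.S.: A global formulation of the Lie theory of transformation groups. Mem. Am. Math. Soc. **22** (1957)
21. Schaber, S.D., Scott, J.K., Barton, P.I.: Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs. J. Glob. Optim. **73**, 113–151 (2019)
22. Scott, J.K., Barton, P.I.: Improved relaxations for the parametric solutions of ODEs using differential inequalities. J. Glob. Optim. **57**, 143–176 (2013)
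23. Scott, J.K., Stuber, M.D., Barton, P.I.: Generalized McCormick relaxations. J. Glob. Optim. **51**, 569–606 (2011)
24. Shao, Y., Robertson, D., Scott, J.K.: Convex relaxations for nonlinear stochastic optimal control problems. arXiv:1711.08851 (2017)
25. Shao, Y., Scott, J.K.: Convex relaxations for global optimization under uncertainty described by continuous random variables. arXiv:1709.08780 (2017)
26. Song, Y., Khan, K.A.: Optimization-based convex relaxations for nonconvex parametric systems of ordinary differential equations. Math. Program. **196**, 521–565 (2022)
27. Stroock, D.W., Varadhan, S.R.S.: On the support of diffusion processes with applications to the strong maximum principle. In: Proceedings of the Sixth Berkeley Symposium, vol. III, pp. 333–359 (1972)
28. Sussmann, H.J.: On the gap between deterministic and stochastic ordinary differential equations. Ann. Probab. **6**, 19–41 (1978)
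29. van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press, Cambridge (1998)
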